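# How Often a Convex Approach to Learning the Ridge Can Be Exact: Sharp Rates for Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelckmans, Suykens and De Moor tune ridge regression by minimizing a validation criterion over a convex set containing the ridge path. We determine how often the best such relaxation can be exact, that is, return the optimal ridge solution. Our model has $N$ fixed design points, Gaussian noise and Gram eigenvalues close to $i^{-\alpha}$, with $\alpha>1$. The criterion is squared-error validation or $L$-fold cross-validation over replicates of the design, or Mallows' $C_p$.

Let $k$ be the total risk of the best ridge estimator in units of the noise variance, and suppose $\log^3N\le k=o(N)$. For $\alpha=2$, no convex relaxation is exact with probability above $C(k^2/N)^{3/16}$, whatever the signal. For smooth signals, the convex hull of the path attains this order when $k\le\sqrt N$, and it is exact with probability tending to one when $k\gg\sqrt N$. On the same signals, a fixed polyhedral relaxation is exact with probability at most $1/N$. The threshold $\sqrt N$ holds for every $\alpha>1$.

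## 1 Introduction

The ridge parameter is commonly chosen by cross-validation (CV) [18] or by Mallows' $C_p$ [11]. We recall only the work closest to ours. Risk bounds are known for selecting a ridge estimator [8] and for forming convex combinations of them [2]. As an optimization problem, CV can have several local minima [17]. Pelckmans, Suykens and De Moor [12] proposed to keep the criterion, which is convex in the fitted values, and to replace the curve of ridge solutions by a polytope containing it; see also [13, 19]. They bound the worst-case distance from the polytope to the curve, and they defer the question of what happens as $N$ grows.

A standard question about a convex relaxation is whether it is exact on random data [1, 3]. We know of no such result for the ridge path. This paper answers the question for all convex supersets of the path at once, in the model described in the abstract. For $\log^3N\le k=o(N)$ the findings are as follows.

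- (Upper bound) For every signal, the probability of exactness is at most a constant times the probability that an explicit stationary Gaussian process stays negative for time $\log_+(N/k^2)$. For $\alpha=2$ this has order $\min\{1,(k^2/N)^{3/16}\}$.
- (Sharpness) For smooth signals (Definition 3), the convex hull of the path attains this bound up to a constant factor. The hull has a semidefinite description.
- (Threshold) If $k\ll\sqrt N$, the relaxation gap diverges in probability. If $k\gg\sqrt N$ and the signal is smooth, the gap of the hull is zero with probability tending to one.
- (Polytopes) For smooth signals, a polytope chosen independently of the responses, such as that of [12], is exact with probability at most $1/N$ on both sides of the threshold.
- (Splines) For linear smoothing splines and a fixed nonzero $C^2$ function meeting the boundary conditions, the best probability of exactness has order $N^{-9/80}$. A suitable minimal ridge makes it tend to one.

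The proof starts from the directional derivative test familiar from mixture models [10] and reduces exactness to a barrier event for the noise. We then use strong approximation and Gaussian comparison, as Dembo, Poonen, Shao and Zeitouni [5] did for random polynomials without real zeros; see also [4]. The value $3/16$ comes from that problem and is due to [6, 14]. Our contributions are the reduction, which locates the barrier at height of order $k$, and a comparison that loses only constant factors.

These results limit the method of enlarging the feasible set. They are not hardness results, since one-parameter ridge validation can be solved in polynomial time by algebraic means [15, Proposition E.14].

Section 2 studies noise along the ridge path. Section 3 applies this to the tuning problem and proves the main theorem, and Section 4 works out the spline example.

## 2 Noise along the Ridge Solution Set

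We first describe the path without reference to a criterion.

**Definition 1 (Ridge Path for a Power-Law Spectrum)** *Fix $\alpha>1$ and $A\ge1$. Let the Gram matrix $\Omega=U\Sigma U^T\in\mathbb R^{N\times N}$ have eigenvalues $\sigma_i=\omega_i^{-\alpha}$, where*

$$\omega_1<\dots<\omega_N,\qquad \omega_i\ge i/A,\qquad |\omega_i-i|\le A(1+i^2/N).\tag{1}$$

*Write the ridge as $\gamma=x^{-\alpha}$ and put $\phi(s)=1/(1+s^\alpha)$. The ridge fit multiplies the $i$th eigen-coordinate of the response by*

$$h_i(x)=\frac{\sigma_i}{\sigma_i+\gamma}=\phi(\omega_i/x).$$

*For $1\le M\le\infty$ the ridge path is $\mathcal S=\{h(x):0\le x\le M\}$, and we set $n=\min(M,N)$. A convex relaxation is a closed convex set $\mathcal K\supseteq\mathcal S$.*

Thus $\gamma_0=M^{-\alpha}$ is the minimal ridge of [12], and $M=\infty$ gives the whole path. The closure of the polytope of [12] is a relaxation in the coordinates $h_i=\sigma_i\lambda_i$.

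Throughout, $N$ is large, $\ell=\log N$ and $\log_+=\max(\log,0)$. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. The sign $\asymp$ denotes equality up to such constants.

Since $i/A\le\omega_i\le3Ai$ and $\phi$ is integrable,

$$c\lfloor\min(x,N)\rfloor\le\sum_i h_i(x)^2\le\sum_i h_i(x)\le C\min(x,N).\tag{2}$$

For $x\le y$, the ratio $h_i(x)/h_i(y)$ lies in $[0,1]$ and is nonincreasing in $i$. Let $\xi_i$ be independent centered variables of a fixed variance. Summation by parts and Doob's inequality give

$$\mathbb E\sup_{x\le y}\Big|\sum_i\xi_ih_i(x)\Big|^2\le\mathbb E\max_j\Big|\sum_{i\le j}\xi_ih_i(y)\Big|^2\le C\min(y,N).\tag{3}$$

The best relaxation is tractable by classical moment theory.

**Proposition 1 (The Smallest Relaxation)** *The set $\operatorname{conv}\mathcal S$ is a linear image of a set defined by one equation and two linear matrix inequalities of order $O(N)$.*

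*Proof:* Substitute $\gamma=\gamma_0+t/(1-t)$ with $t\in[0,1]$. Then $h_i=P_i(t)/P_0(t)$ for polynomials of degree at most $N$, where $P_0(t)=\prod_j((\sigma_j+\gamma_0)(1-t)+t)>0$. Hence $\operatorname{conv}\mathcal S$ consists of the vectors $(\int P_i\,d\nu)_{i\ge1}$ with $\nu\ge0$ and $\int P_0\,d\nu=1$. The moments up to degree $N$ of nonnegative measures on $[0,1]$ are characterized by two positive semidefinite Hankel matrices [7]. □

We use Slepian's inequality [16] repeatedly. Of two centered continuous Gaussian processes with equal variances, the one with pointwise larger covariances is at least as likely to stay below a given barrier. In particular, if all covariances are nonnegative, the probability of staying below barriers on several sets is at least the product of the separate probabilities.

Let $W$ be Brownian motion, and let $Z(t)$ be $\int_0^\infty\phi(se^{-t})\,dW(s)$ normalized to unit variance. Define its persistence probability

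$$p_\alpha(T)=\mathbb P(Z\le0\text{ on }[0,T]).$$

**Proposition 2 (The Limit Process)** *The process $Z$ is stationary, and its correlation at lag $t>0$ is*

$$e^{-d_\alpha(t)}=\frac{\alpha\sinh((\alpha-1)t/2)}{(\alpha-1)\sinh(\alpha t/2)}.\tag{4}$$

*Moreover:*

1. *$d_\alpha'(t)\ge c\min(1,t)$.*
2. *$p_\alpha(T)\ge e^{-T/2}/\pi$, and a bounded change of $T$ changes $p_\alpha(T)$ by a bounded factor.*
3. *$p_2(T)\asymp e^{-3T/16}$, and $p_\alpha(T)$ lies between $p_2(T)$ and $p_2(\alpha T/2)$.*

*Proof:* Partial fractions give

$$\int_0^\infty\phi(s/x)\phi(s/y)\,ds=\frac{x^{1-\alpha}-y^{1-\alpha}}{x^{-\alpha}-y^{-\alpha}}\int_0^\infty\phi,$$

which yields (4). Equivalently,

$$d_\alpha(t)=\int_{(\alpha-1)t/2}^{\alpha t/2}\mathcal L(s)\,ds,\qquad \mathcal L(s)=\coth s-\frac1s .$$

The function $\mathcal L$ increases from $0$ to $1$, and $\mathcal L'(0)=1/3$. Thus $d_\alpha'(t)\ge\frac12\mathcal L(\alpha t/2)$, which proves item 1.

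Also $d_\alpha(t)\le t/2$. Comparison with $e^{-t/2}W(e^t)$ and the arcsine law give $p_\alpha(T)\ge\pi^{-1}\arcsin e^{-T/2}$. Together with $p_\alpha(T)\ge p_\alpha(T+T')\ge p_\alpha(T)p_\alpha(T')$, this proves item 2.

The integral formula shows that $d_\alpha(t)$ lies between $d_2(t)$ and $d_2(\alpha t/2)$, in an order that depends only on the sign of $\alpha-2$. Slepian's inequality gives the second half of item 3.

For the first half we use [6, Section 3.1]. A power series $F(z)$ with independent standard Gaussian coefficients has no zero in $[-1+2\varepsilon,1-2\varepsilon]$ with probability asymptotic to a positive constant times $\varepsilon^{3/8}$, as $\varepsilon\to0$. The process $F(\tanh(t/2))$ has correlation $\operatorname{sech}(t/2)=e^{-d_2(t)}$ at lag $t$. That probability therefore equals $2p_2(T)$ with $T=2\log((1-\varepsilon)/\varepsilon)$. □

Now let $X(x)=\sum_i\eta_ih_i(x)$, where $\chi,\eta_1,\dots,\eta_N$ are independent standard Gaussian variables. The extra variable $\chi$ will absorb a constant barrier.

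**Proposition 3 (Comparison by a Time Change)** *There is a constant $D\ge1$ with the following property. Let $K\ge1$ and $n\ge D^2K^2$, and put $I=[DK^2,n/D]$ and $T=\log(n/K^2)$. Let $Y$ be either $X$ or $X+K\chi$. Then $\operatorname{Var}Y(x)\asymp x$ on $I$, and for every real $u$*

$$\mathbb P\big(Z\le u\text{ on }[0,T]\big)\le\mathbb P\big(Y\le u\sqrt{\operatorname{Var}Y}\text{ on }I\big)\le\mathbb P\big(Z\le u\text{ on }[0,(T-C)_+]\big).$$

*Proof:* Let $\nu$ have a unit mass at each $\omega_i$. If $Y=X+K\chi$, give it also mass $K^2$ at the origin. The covariance of $Y(e^t)$ and $Y(e^{t'})$ is

$$\kappa(t,t')=\int\phi(se^{-t})\phi(se^{-t'})\,\nu(ds).$$

Let $\kappa_0$ be the same integral with Lebesgue measure on $[0,\infty)$.

If exactly $j$ of the $\omega_i$ are at most $s$, then $j\le As$. Applying (1) to the neighbors of $s$ gives $|j-s|\le C(1+s^2/N)$. For $j=N$ this bound follows from $s\ge N/A$. Hence

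$$|\nu[0,s]-s|\le C(K^2+s^2/N).$$

Let $x=e^t\le y=e^{t'}$, and let $F(s)=\phi(s/x)^a\phi(s/y)^b$ with $a,b\in\{1,2\}$. This function decreases from $1$ to $0$. Integration by parts and $s\phi(s/y)\le y$ give

$$\Big|\int F\,d\nu-\int F\,ds\Big|\le C\Big(K^2+\frac1N\int sF(s)\,ds\Big)\le C\Big(K^2+\frac{xy}N\Big).$$

Put $\epsilon(t)=K^2e^{-t}+e^t/n$, which is at most $2/D$ on $\log I$. We have $\kappa_0\asymp x$, and the $t$-derivative of $\phi(se^{-t})$ is $\alpha(\phi-\phi^2)$. So for each operator $\partial$ among $1,\partial_t,\partial_{t'},\partial_t\partial_{t'}$,

$$|\partial(\kappa-\kappa_0)|\le C(\epsilon(t)+\epsilon(t'))\kappa_0,\qquad|\partial\kappa_0|\le C\kappa_0.$$

For large $D$ this proves the variance claim. It also shows that $\Lambda=\log(\kappa/\kappa_0)$ satisfies $|\Lambda|+|\partial_t\partial_{t'}\Lambda|\le C(\epsilon(t)+\epsilon(t'))$.

Write the correlation of $Y(e^t)$ and $Y(e^{t'})$ as $e^{-\tilde d(t,t')}$. Then

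$$\tilde d(t,t')-d_\alpha(t'-t)=\tfrac12\Lambda(t,t)+\tfrac12\Lambda(t',t')-\Lambda(t,t')=\tfrac12\iint_{[t,t']^2}\partial_1\partial_2\Lambda.$$

Since $\epsilon$ is convex and $|\epsilon'|\le\epsilon$, it follows that

$$|\tilde d(t,t')-d_\alpha(t'-t)|\le C(\epsilon(t)+\epsilon(t'))\min(1,t'-t)^2\le C\min(1,t'-t)\int_t^{t'}\epsilon.\tag{5}$$

These constants do not depend on $D$ once $D$ is large.

Define time changes by $\tau_\pm'=1\pm H\epsilon$. Choose first $H$ large and then $D\ge4H$, so that $\tau_\pm'\ge1/2$. By (5) and item 1 of Proposition 2,

$$d_\alpha(\tau_-(t')-\tau_-(t))\le\tilde d(t,t')\le d_\alpha(\tau_+(t')-\tau_+(t)).$$

The integral of $H\epsilon$ over $\log I$ is at most $1/2$. The intervals $\tau_\pm(\log I)$ therefore have lengths within $1/2$ of $T-2\log D$. Slepian's inequality, applied to the normalized $Y$ and to $Z\circ\tau_\pm$, completes the proof. □

**Proposition 4 (Noise below a Barrier)** *Let $e_i$ be independent copies of a fixed centered variable with variance $v^2>0$ and a moment generating function that is finite near zero. Put $E(x)=\sum_ie_ih_i(x)$. Fix $u>0$, let $k\ge\ell^3$, and set $T=\log_+(n/k^2)$. Then*

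$$c\,p_\alpha(T)\le\mathbb P(E\le uk\text{ on }[0,M])\le\mathbb P(E\le uk\text{ on }[k^2,n])\le C\,p_\alpha(T).\tag{6}$$

*The first probability in (6) is also at least $1-Cn/k^2$. If $T\to\infty$, then $\mathbb P(E(x)\le u\sqrt x\text{ on }[k^2,n])\to0$.*

*Proof:* The bound $1-Cn/k^2$ follows from (3).

The Komlós–Major–Tusnády theorem [9] gives a coupling in which $\max_j|\sum_{i\le j}(e_i-v\eta_i)|\le C\ell$ with probability at least $1-1/N$. On that event, summation by parts gives $\sup_x|E-vX|\le C\ell=o(k)$. The exceptional probability is negligible in (6), because $p_\alpha(T)\ge cN^{-1/2}$. It therefore suffices to treat $X$ with a barrier $K\asymp k$. By Proposition 2, replacing $k$ by $K$ changes $p_\alpha(T)$ by a bounded factor.

*Upper bounds.* We may take $K\ge k$. If $n<D^2K^2$, then $p_\alpha(T)\ge c$ and there is nothing to prove. Otherwise, the event that $X\le K$ on $I$ and the independent event $\chi\le-1$ together imply $X+K\chi\le0$ on $I$. Proposition 3 gives the upper bound in (6).

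For the last assertion, Proposition 3 with $K=k$ gives the bound $\mathbb P(Z\le u'\text{ on }[0,T-C])+1/N$ for a constant $u'$. This tends to zero, since a stationary Gaussian process whose correlation tends to zero is ergodic.

*Lower bound.* We first show that a block of bounded logarithmic length costs only a constant. For fixed $D'$,

$$\mathbb P(X\le0\text{ on }[y,y'])\ge c\quad\text{if }1\le y\le\min(y',N)\le D'y.\tag{7}$$

Put $j=\lfloor y\rfloor$ and $\bar\eta=j^{-1/2}\sum_{i\le j}\eta_i$, and write

$$X(x)=\bar\eta\,j^{-1/2}\sum_{i\le j}h_i(x)+X^\perp(x).$$

The process $X^\perp$ is independent of $\bar\eta$. For $x\ge y$, the coefficient of $\bar\eta$ lies between $c\sqrt y$ and $\sqrt y$. By (3), $\sup_{[y,y']}|X^\perp|\le C\sqrt y$ with probability at least $1/2$. Requiring $\bar\eta$ to lie below a sufficiently negative constant proves (7).

By (3) again, there is $y_0=cK^2\ge1$ such that $\mathbb P(X\le K\text{ on }[0,y])\ge1/2$ whenever $\min(y,N)\le y_0$. This settles the case $n\le y_0$. If $y_0<n<D^2K^2$, apply (7) to $[y_0,M]$. Otherwise apply (7) to $[y_0,DK^2]$ and $[n/D,M]$, and apply Proposition 3 to $I$. All covariances of $X$ are nonnegative, so these lower bounds may be multiplied. □

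## 3 Exactness of the Relaxed Tuning Problem

### 3.1 Validation and Cross-Validation Criteria

Let $\mu\in\mathbb R^N$ be the mean response and put $m=U^T\mu$. In eigen-coordinates, one replicate of the experiment is $z=m+\xi$, where $\xi$ has i.i.d. centered Gaussian entries. Replicates are independent. We fix one of three criteria.

**(Validation)** One replicate $z$ is used for training and another, $z'$, for validation. Both have unit noise variance, and $V(h)=\sum_i(z_i'-h_iz_i)^2$. This is an instance of problem (12) in [12].

**($L$-fold CV)** The folds are $L\ge2$ replicates $z^{(l)}$, with $L$ fixed. Let $z^{(-l)}$ be the mean of the other replicates, in units where it has unit noise variance. Training on these replicates with ridge $(L-1)\gamma$ applies the filter $h$ to $z^{(-l)}$, so

$$V(h)=\frac1L\sum_l\sum_i\big(z_i^{(l)}-h_iz_i^{(-l)}\big)^2.$$

This is an instance of problem (16) in [12]. The coupling constraints of that paper force a common filter here, because all folds have the same spectrum.

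**($C_p$)** There is a single replicate with unit noise variance, and $V(h)=\sum_i(1-h_i)^2z_i^2+2\sum_ih_i$.

Up to a term free of $h$, each criterion has the form

$$V(h)=\sum_i(a_ih_i^2-2b_ih_i),\qquad a_i=m_i^2+2m_i\zeta_i+q_i,\qquad b_i=m_i^2+m_i\zeta_i'+e_i.\tag{8}$$

The noise terms are given coordinatewise below, with $\bar\xi=L^{-1}\sum_l\xi^{(l)}$.

| Criterion | $\zeta$ | $\zeta'$ | $q$ | $e$ |
|---|---|---|---|---|
| Validation | $\xi$ | $\xi+\xi'$ | $\xi^2$ | $\xi\xi'$ |
| $L$-fold CV | $\bar\xi$ | $2\bar\xi$ | $L^{-1}\sum_l(\xi^{(-l)})^2$ | $L^{-1}\sum_l\xi^{(l)}\xi^{(-l)}$ |
| $C_p$ | $\xi$ | $2\xi$ | $\xi^2$ | $\xi^2-1$ |

The vectors $(\zeta_i,\zeta_i',q_i-1,e_i)$ are i.i.d., centered and subexponential, and $e_i$ has positive variance. Almost surely every $a_i>0$, so $V$ is strictly convex.

**Definition 2 (Exactness and Oracle Risk)** *A relaxation $\mathcal K$ is exact if the minimizer of $V$ over $\mathcal K$ lies on $\mathcal S$. Define*

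$$\Delta=\min_{\mathcal S}V-\min_{\operatorname{conv}\mathcal S}V,\qquad\beta(x)=\sum_im_i^2(1-h_i(x))^2,\qquad R(x)=\beta(x)+\sum_ih_i(x)^2,$$

*and put $k=\max\{\min_{0\le x\le M}R(x),\ \ell^3\}$.*

Here $R(x)$ is the risk of the ridge fit. Every convex relaxation, even one that depends on the data, has gap at least $\Delta$. It can be exact only if $\Delta=0$, and in that case the hull is exact.

**Definition 3 (Smooth Signals)** *Put $B=\|\Omega^{-1}\mu\|^2=\sum_im_i^2\omega_i^{2\alpha}$. A sequence of signals, indexed by $N$, is smooth if there is a fixed sequence $\delta_j\downarrow0$ such that*

$$\sum_{i>j}m_i^2\omega_i^{2\alpha}\le\delta_jB\quad\text{for all }j\text{ and }N.$$

This condition restricts the shape of the signal and not its amplitude.

### 3.2 Reduction to a Barrier Event

For a sequence $\psi$, write $\|\psi\|_*=|\psi_1|+\sum_i|\psi_{i+1}-\psi_i|$. Each $h(x)$ is monotone in $i$ with values in $[0,1]$. A fixed polynomial in such sequences and in indicators of intervals therefore has bounded norm.

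**Proposition 5 (Uniform Concentration)** *There is an event $\mathcal G$ of probability at least $1-1/N$ on which, for all $x$ and $\psi$,*

$$\Big|\sum_i\psi_ih_i(x)e_i\Big|\le C\ell\|\psi\|_*\sqrt{\min(x,N)},\qquad\Big|\sum_i\psi_i(1-h_i(x))m_i\zeta_i\Big|\le C\ell\|\psi\|_*\sqrt{\beta(x)}.\tag{9}$$

*The same bounds hold with $q_i-1$ in place of $e_i$ and with $\zeta_i'$ in place of $\zeta_i$. On $\mathcal G$, every minimizer $\hat x$ of $V(h(x))$ over $[0,M]$ satisfies $R(\hat x)\le2k$ and $\min(\hat x,N)\le Ck$.*

*Proof:* Consider the $6N$ sums

$$\sum_{i\le j}e_i,\qquad\sum_{i\le j}(q_i-1),\qquad\sum_{i\le j}m_i\omega_i^\alpha\zeta_i,\qquad\sum_{i\ge j}m_i\zeta_i,$$

where the last two are also taken with $\zeta'$. By Bernstein's inequality, each is bounded in absolute value by $C\ell$ times the Euclidean norm of its coefficients, except with probability $N^{-3}$. Let $\mathcal G$ be the event that all these bounds hold.

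By summation by parts, it suffices to prove (9) for partial sums with $\psi=1$. A further summation by parts gives

$$\Big|\sum_{i\le j}h_ie_i\Big|\le C\ell\sum_ih_i(\sqrt i-\sqrt{i-1})\le C\ell\int_0^N\phi\Big(\frac s{Ax}\Big)\,d\sqrt s\le C\ell\sqrt{\min(x,N)}.$$

For the second bound, split the indices at $\omega_i=x$. Where $\omega_i\le x$, we have $1-h_i=x^{-\alpha}\omega_i^\alpha h_i$, with $h_i$ monotone in $[1/2,1]$. The third family of sums bounds this part by $C\ell\sqrt{\beta(x)}$. Where $\omega_i>x$, the factor $1-h_i$ is monotone in $[1/2,1]$, and the fourth family gives the same bound.

Finally, (8) shows that up to an additive constant

$$V(h(x))=R(x)+\sum_i(q_i-1)h_i^2-2\sum_ie_ih_i+2\sum_im_i(1-h_i)\big(\zeta_i'-(1+h_i)\zeta_i\big).$$

By (2) and (9), the three sums are $O(\ell\sqrt{1+R(x)})$. Since $\ell\le k^{1/3}$, comparison with a minimizer of $R$ gives $R(\hat x)\le2k$. The last claim follows from (2). □

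Fix a minimizer $\hat x$, and put $\hat h_i=h_i(\hat x)$, $r_i=1-\hat h_i$ and $g_i=b_i-a_i\hat h_i$. Since $\nabla V(\hat h)=-2g$, convexity gives

$$\Delta=0\iff G(x):=\sum_ig_i(h_i(x)-\hat h_i)\le0\ \text{ for all }x\in[0,M].\tag{10}$$

For $x>0$ and $\lambda=(\hat x/x)^\alpha$, direct calculation gives

$$h_i(x)-\hat h_i=(1-\lambda)r_ih_i(x),\qquad\hat h_i(1-h_i(x))=\lambda r_ih_i(x).\tag{11}$$

From (8) we also have

$$g_i=m_i^2r_i-\hat h_i+e_i+m_i(\zeta_i'-2\hat h_i\zeta_i)-(q_i-1)\hat h_i.$$

Apply (9) at $\hat x$, using $e_ir_i=e_i-e_i\hat h_i$ and $\ell\sqrt k=o(k)$. On $\mathcal G$, uniformly over $\|\psi\|_*\le C$,

$$\sum_ig_ir_i\psi_i=\sum_i\big(m_i^2r_i^2-\hat h_ir_i+e_i\big)\psi_i+o(k),\qquad\sum_ie_i\hat h_i\psi_i=o(k).\tag{12}$$

The next two propositions place exactness between two barrier events for $E(x)=\sum_ie_ih_i(x)$.

**Proposition 6 (Necessary Condition)** *Let the signal be arbitrary and let $k^2\le n$. On $\mathcal G$ we have $E(x)\le(\Delta+C)\sqrt x$ for all $x\in[k^2,n]$. If in addition $\Delta=0$, then $E\le Ck$ on $[k^2,n]$.*

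*Proof:* Here $\hat x\le Ck$, so $\lambda\le1/2$ for $x\ge k^2$. Moreover $\sum m_i^2r_i^2\le2k$ and $\sum\hat h_i\le Ck$. Equations (11) and (12) with $\psi=h(x)$ give

$$G(x)=(1-\lambda)\big(E(x)+O(k)\big).\tag{13}$$

With (10), this proves the second assertion.

For the first, (2), (8), (9) and (11) give

$$\sum_ia_i(h_i(x)-\hat h_i)^2\le\sum_ia_ir_i^2h_i(x)\le Ck+Cx+C\ell\sqrt x\le Cx.$$

Moving from $\hat h$ a fraction $x^{-1/2}$ of the way towards $h(x)$ therefore lowers $V$ by at least $2G(x)/\sqrt x-C$. This decrease is at most $\Delta$. Now use (13) and $k\le\sqrt x$. □

**Proposition 7 (Sufficient Condition)** *Let the signals be smooth, with $\min_{x\le M}R(x)\ge\ell^3$ and $k=o(n)$. Then $0<\hat x<M$ on $\mathcal G$. Moreover, there is a constant $c_1>0$ such that, on $\mathcal G$, the condition $E\le c_1k$ on $[0,M]$ implies $\Delta=0$.*

*Proof:* We locate $\hat x$ and then verify (10) on each side of it.

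*Location.* Choose a fixed $j_0$ with $\delta_{j_0}\le1/2$. Use $1-h_i=(\omega_i/x)^\alpha h_i$ and the monotonicity of $\beta$, keeping only the indices $i\le j_0$ for the lower bound. This gives

$$cB\max(1,x)^{-2\alpha}\le\beta(x)\le Bx^{-2\alpha}.\tag{14}$$

For a small constant $c_0$, the variance part of $R(c_0k)$ is at most $k/2$ by (2). Since $R(c_0k)\ge k$, we obtain $B\ge ck^{2\alpha+1}$. Combining this with (14) and Proposition 5 yields

$$\hat x\asymp k,\qquad\sum_{i>j}m_i^2r_i^2\le\delta_jB\hat x^{-2\alpha}\le C\delta_jk.\tag{15}$$

In particular $0<\hat x<M$. Put $k'=\lceil k\rceil$. For $k'\le i\le2k'$, both $\hat h_i$ and $r_i$ are at least a positive constant.

Let $w_i=g_i\hat h_ir_i$. Stationarity at $\hat x$ says that $\sum_iw_i=0$. Applying the first identity of (11) twice gives

$$G(x)=(1-\lambda)^2Q(x),\qquad Q(x)=\sum_ig_ir_i^2h_i(x).$$

It suffices to prove $Q\le0$ on $(0,M]$, since $G$ is continuous at $0$.

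*The range $x\ge\hat x$.* By (12) with $\psi_i=r_ih_i(x)$,

$$Q(x)=\sum_im_i^2r_i^3h_i(x)-\sum_i\hat h_ir_i^2h_i(x)+E(x)+o(k).$$

The first sum is $o(k)$. Indeed, the indices $i>\sqrt k$ contribute $o(k)$ by (15), and on the remaining indices $r_i=o(1)$ uniformly. The second sum is at least $\sum_i\hat h_i^2r_i^2\ge ck$. Hence $Q(x)<0$ if $c_1$ is small enough.

*The range $0<x\le\hat x$.* Put $S_j=\sum_{i\le j}w_i$. The second identity of (11) and $S_N=0$ give

$$-\lambda Q(x)=\sum_iw_ih_i(x)=\sum_{j<N}S_j\big(h_j(x)-h_{j+1}(x)\big).$$

Apply (12) with $\psi_i=\hat h_i$, restricted first to $i\le j$ and then to $i>j$. Using $S_j=-\sum_{i>j}w_i$ and (15), we obtain, uniformly in $j$,

$$S_j\ge-j-o(k),\qquad S_j\ge\sum_{i>j}\hat h_i^2r_i-C\delta_jk-o(k).$$

Choose a sufficiently large fixed $j_1$. The second bound gives $S_j\ge ck$ for $j_1\le j<k'$, and $S_j\ge-o(k)$ for $j\ge k'$. The first gives $S_j\ge-o(k)$ for $j<j_1$. Therefore

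$$-\lambda Q(x)\ge ck\big(h_{j_1}(x)-h_{k'}(x)\big)-o(k)\,h_1(x).$$

Since $x\le Ck$, we have

$$\frac{h_{j_1}(x)}{h_1(x)}\ge\Big(\frac{\omega_1}{\omega_{j_1}}\Big)^\alpha\ge c,\qquad1-\frac{h_{k'}(x)}{h_{j_1}(x)}=\frac{\omega_{k'}^\alpha-\omega_{j_1}^\alpha}{x^\alpha+\omega_{k'}^\alpha}\ge c.$$

Thus $Q(x)<0$ in this range too. □

### 3.3 The Probability of Exactness

**Theorem 1 (Sharp Rate of Exactness)** *Assume (1), fix one of the three criteria, and let $N\to\infty$. Put $T=\log_+(n/k^2)$.*

*(a) For every signal and every convex relaxation $\mathcal K$,*

$$\mathbb P(\mathcal K\text{ is exact})\le C\,p_\alpha(T).$$

*If $k^2/n\to0$, then $\Delta\to\infty$ in probability.*

*(b) Suppose that the signals are smooth, $\min_{x\le M}R(x)\ge\log^3N$ and $k=o(n)$. Then*

$$\mathbb P(\operatorname{conv}\mathcal S\text{ is exact})\asymp p_\alpha(T),$$

*and this probability tends to one if $k^2/n\to\infty$.*

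*(c) Under the assumptions of (b), every polyhedral relaxation that does not depend on the responses is exact with probability at most $1/N$.*

*For $\alpha=2$, the rate is $p_2(T)\asymp\min\{1,(k^2/n)^{3/16}\}$.*

*Proof:* If $k^2>n$, the bound in (a) is trivial because $p_\alpha(0)=1/2$. Otherwise (a) follows from Propositions 4 and 6. Part (b) then follows from Propositions 4 and 7. In both cases $\mathbb P(\mathcal G^c)\le1/N$ is negligible against $p_\alpha(T)\ge cN^{-1/2}$. The rate for $\alpha=2$ is item 3 of Proposition 2.

For (c), note that $1,h_1,\dots,h_N$ are linearly independent rational functions of $\gamma$, since the $h_i$ have distinct poles. Each nontrivial inequality defining $\mathcal K$ is thus active at only finitely many points of the path. Let $F$ be the finite deterministic set of $x\in(0,M)$ at which some such inequality is active. For each $t\in(0,1)$, the variable $b_i-ta_i$ is a nonconstant polynomial in Gaussian variables, so it has no atoms.

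Suppose that $\mathcal K$ is exact and $0<\hat x<M$. If $\hat x\in F$, then

$$\sum_i(b_i-a_ih_i(x))\,h_i(x)(1-h_i(x))=0$$

for some $x\in F$. The summands are independent and atomless, so this has probability zero.

If $\hat x\notin F$, then $\hat h$ is interior to $\mathcal K$, so $b_i=a_ih_i(\hat x)$ for all $i$. The first of these equations determines $\hat x$ from $(a_1,b_1)$. Conditionally on that pair, the second has probability zero.

Proposition 7 gives $0<\hat x<M$ on $\mathcal G$. Exactness therefore has probability at most $\mathbb P(\mathcal G^c)\le1/N$. □

Rescaling a nonzero smooth signal realizes every $k$ in the range of (b). The bound in (a) is thus sharp throughout that range.

## 4 Example: Linear Smoothing Splines

Put $N'=N+\frac12$, and take design points $t_j=j/N'$ for $1\le j\le N$. Let $\Omega_{jj'}=(\pi/N')^2\min(j,j')$. Ridge regression with this Gram matrix penalizes squared increments and gives the linear smoothing spline pinned at the origin. Let $\mu_j=f(t_j)$.

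**Corollary 1 (Rates for Linear Splines)** *The following hold for each of the three criteria.*

*(a) Let $M=\infty$, and let $f$ be absolutely continuous with $f(0)=0$ and $\int_0^1f'^2\le1$. Every convex relaxation is exact with probability at most $CN^{-1/16}$.*

*(b) Fix a nonzero $f\in C^2[0,1]$ with $f(0)=f'(1)=0$, and let $M/N^{1/5}\to\infty$. Then*

$$\max_{\mathcal K}\mathbb P(\mathcal K\text{ is exact})\asymp\min\big\{1,(N^{2/5}/n)^{3/16}\big\}.$$

*For $M=\infty$ this has order $N^{-9/80}$. For $M=o(N^{2/5})$ the probability tends to one.*

*Proof:* The matrix $\Omega^{-1}$ maps $\mu$ to $(N'/\pi)^2(2\mu_j-\mu_{j-1}-\mu_{j+1})_j$, with the conventions $\mu_0=0$ and $\mu_{N+1}=\mu_N$. Its orthonormal eigenvectors $U_i$ and eigenvalues $\omega_i^2$ are given by

$$U_i=\sqrt{2/N'}\,\big(\sin((i-\tfrac12)\pi t_j)\big)_j,\qquad\omega_i=\frac{2N'}\pi\sin\frac{(i-\frac12)\pi}{2N'}.$$

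Hence (1) holds with $\alpha=2$ and an absolute constant $A$.

In (a), the Cauchy–Schwarz inequality gives $\mu^T\Omega^{-1}\mu\le N'/\pi^2$. Since $(1-h_i)^2\le\gamma/(4\sigma_i)$, we have $R(x)\le C(Nx^{-2}+x)$. Thus $k\le CN^{1/3}$, and Theorem 1(a) applies.

In (b), the even reflection of $f$ about $1$ is $C^2$. Hence $(\Omega^{-1}\mu)_j=-\pi^{-2}f''(t_j)+o(1)$ uniformly in $j$. Convergence of Riemann sums gives

$$\frac BN\to\pi^{-4}\int_0^1f''^2>0,\qquad\frac{m_i^2\omega_i^4}N\to\pi^{-4}\Big(\int_0^1f''(t)\sqrt2\sin((i-\tfrac12)\pi t)\,dt\Big)^2$$

for each fixed $i$. By Parseval's identity, the second limits sum to the first. The tails in Definition 3 are therefore uniformly small, and the signals are smooth. Equations (2) and (14) give $k\asymp N^{1/5}$, and Theorem 1 finishes the proof. □

In case (b), the minimal ridge $\gamma_0=M^{-2}$ thus controls exactness. If $N^{-4/5}\ll\gamma_0\ll N^{-2/5}$, minimization over the set of Proposition 1 returns the optimal ridge in $[\gamma_0,\infty]$ with probability tending to one. If $\gamma_0\ll N^{-4/5}$, every convex relaxation is exact with probability tending to zero.

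## 5 Conclusions

For power-law spectra and smooth signals in the range of Theorem 1(b), tightening the relaxation of [12] can raise the probability of exactness from at most $1/N$ to the order of $p_\alpha(\log_+(n/k^2))$, and no further. The transition occurs when the oracle risk has order $\sqrt n$.

The theorem concerns recovery of the ridge solution and makes no claim about the prediction risk of an inexact one. We have not treated folds with different design points. Nor have we proved a matching lower bound for rough signals or for oracle risk below $\log^3N$. For $\alpha\ne2$, Proposition 2 places the decay exponent between $3/16$ and $3\alpha/32$, and we do not know its value.
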